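# The Value of Hiding Pairs in the Two-Player Kidney Exchange Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two hospitals that pool their patient-donor pairs for pairwise kidney exchanges, each counting only its own transplants, always have a pure Nash equilibrium that maximizes the number of transplants. There may be several such social welfare equilibria, and the one played may depend on which pairs are reported. We ask what a fully informed hospital can obtain by hiding pairs. Whatever rule selects the social welfare equilibrium, the answer is exactly the hospital's utility in its best one, and every mechanism that returns maximum matchings concedes at least as much. Selecting the equilibrium with fewest external exchanges limits the gain to a factor 4/3, which is optimal among deterministic maximum-matching mechanisms. For every selection rule, deciding whether some hospital can gain is NP-complete. We also prove that a hospital's utilities in social welfare equilibria form an interval of integers, that moving first with a pure strategy yields no more than the best equilibrium, and that randomizing against a best-responding opponent yields at most 5/4 times as much. The last bound is tight.

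## 1 Introduction

A kidney patient with a willing but incompatible donor may still be transplanted by swapping donors with another such pair. When every exchange involves two pairs, the pool is a graph and an exchange plan is a matching. Merging pools increases the number of transplants, but each hospital or country may care mainly about its own patients.

**Hiding Pairs.** An example of Roth, Sönmez and Ünver, reproduced in [2], shows that every mechanism returning maximum matchings sometimes rewards a hospital for hiding pairs. One response is to give up efficiency. For two hospitals, deterministic strategyproof mechanisms lose a factor 2 in the worst case [2], and the randomized mechanism of [4] loses a factor 3/2.

Carvalho, Lodi, Pedroso and Viana [6] take a different route. In their two-player kidney exchange game (2-KEG), the players choose internal matchings simultaneously, and an independent agent then matches the remaining pairs across the two pools. They show that some pure Nash equilibrium is a maximum matching, and call it a *social welfare equilibrium* (SWE). They recommend the SWE with fewest external exchanges, and leave open the description of the Pareto frontier of social welfare equilibria.

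Hiding pairs is useless in 2-KEG when the opponent's matching is held fixed [5, 6]. However, if the players agree on a rule that selects an SWE of the reported graph, then the opponent's matching depends on the report. This raises our question: how much can a player obtain by hiding pairs in order to steer the selection?

**Our Contributions.** All results concern two players, pairwise exchanges and utilities that count transplants. Let $U_A$ be the largest utility of player $A$ in an SWE.

1. Under every rule that selects an SWE, the most that $A$ can obtain by hiding is exactly $U_A$. Under every mechanism that returns maximum matchings, it is at least $U_A$ (Theorem 4.1). Hence each mechanism of the latter kind can be replaced by an SWE rule that is no more manipulable on any instance, for either player.
2. Under the rule recommended in [6], hiding multiplies a player's utility by at most $4/3$. No deterministic maximum-matching mechanism has a smaller worst-case factor (Theorem 4.3).
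3. Under every SWE rule, deciding whether some player can gain is NP-complete (Theorem 4.4).
4. The utilities of a player in social welfare equilibria form an interval of integers, whose upper end is that player's value as a first mover with favorable tie-breaking (Theorems 3.3 and 3.4). This describes, in terms of utilities, the frontier asked for in [6].
5. Mixed and coarse correlated equilibria give $A$ at most $\frac54U_A$, and a mixed Nash equilibrium attains this bound (Theorem 5.1 and Example 5.2).

The first result has a classical analogue in stable marriage, where an agent facing a stable mechanism can secure its best stable partner and no better one [8, 10]; see also Sönmez [13] on strategyproofness and single-valued cores. Our proofs work with alternating paths in general graphs and do not use that theory. The factor in the second result is an incentive ratio in the sense of [7].

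The closest work on optimal hiding is by Smeulders, Blom and Spieksma [12], in whose model ties among optimal plans are broken against the hiding player. They prove $\Sigma_2^p$-completeness when exchanges of three or more pairs are allowed, and state that the pairwise case is polynomial. We show that its value is $U_A$ and that it is NP-complete. The two statements are incompatible unless P = NP, so Section 4.3 also gives a short direct verification of ours.

**Organization of the Paper.** Section 2 fixes notation. Section 3 determines the value of moving first and the Pareto frontier. Section 4 applies these results to hiding. Section 5 treats randomized strategies, and Section 6 concludes.

## 2 Definitions and preliminaries

An instance is a graph $G=(V,E)$ whose nodes are partitioned into $V^A$ and $V^B$. The *internal* edges $E^A$ and $E^B$ lie within these sets, and the *external* edges $E^I$ join them. A matching $M$ splits accordingly into $M^A$, $M^B$ and $M^I$, and covers the node set $V(M)$. Player $A$'s utility is
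$$u_A(M)=|V(M)\cap V^A|=2|M^A|+|M^I|.$$
We write $\nu=\nu(G)$ for the size of a maximum matching and $\oplus$ for symmetric difference. Every definition and statement is also used with the players exchanged.

In 2-KEG, the players choose matchings $X\subseteq E^A$ and $Y\subseteq E^B$. The independent agent (IA) adds a maximum matching of external edges on the remaining nodes. The resulting utilities, $\pi_A(X,Y)$ and $\pi_B(X,Y)$, do not depend on which one it adds.

Call a matching $M$ *$B$-stable* if $u_B(N)\le u_B(M)$ for every matching $N$ with $N^A=M^A$. Equivalently, $M^B$ is a best reaction to $M^A$ and $M^I$ is a valid choice of the IA. We identify a pure *Nash equilibrium* (NE) with its outcome, a matching that is both $A$-stable and $B$-stable. An SWE is an NE that is a maximum matching. Define
$$U_A=\max\{u_A(S): S\text{ is an SWE}\},\qquad \Delta(G)=U_A+U_B-2\nu .$$
The smallest utility of $A$ in an SWE is $2\nu-U_B$. Thus $\Delta(G)=0$ exactly when all SWE give the same utilities.

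As in [6, Section 5], we order matchings by size and then by number of internal edges. We use the weight
$$w(M)=2|V|\,|M|+|M^A|+|M^B|.$$
A matching of maximum weight is called *canonical*. It is a maximum matching with fewest external edges. A *full reaction to $X$* is a matching of maximum weight among those with $M^A=X$, and $M$ is a *full reaction* if it is a full reaction to $M^A$. Canonical matchings and full reactions are computable in polynomial time by weighted matching [9].

**Lemma 2.1**

*i. If $M^A=N^A$ and $|M|=|N|$, then $u_B(N)-u_B(M)=w(N)-w(M)$.*

*ii. Every full reaction is $B$-stable, and every $B$-stable maximum matching is a full reaction.*

*iii. If $M$ is $B$-stable and $N$ is a full reaction to $M^A$, then $u_A(N)\ge u_A(M)$.*

**Proof.** Part i follows from $u_B(M)=|M|-|M^A|+|M^B|$.

For part ii, take a $B$-stable matching with $A$-part $X$, and augment it as long as possible in $G-V(X)-E^A$. Augmentation keeps matched nodes matched, so the result is $B$-stable. By Berge's theorem [3], it has the largest size among matchings with $A$-part $X$. A full reaction to $X$ has the same size, and is therefore $B$-stable by part i. The second assertion also follows from part i.

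In part iii, we have $u_B(N)=u_B(M)$ and $|N|\ge|M|$. □

An *$A$-path* of $M$ is an $M$-alternating path $(v_0,\dots,v_{2m})$ in which $v_0\in V^A$ is $M$-unmatched and $v_{2m}\in V^B$. Switching $M$ along it moves one transplant from $B$ to $A$. The path is *short* if $v_0,v_2,\dots,v_{2m-2}\in V^A$. Every $A$-path has a short initial segment. The $A$-paths avoiding $E^B$ are the improving paths of type ii in [6, Theorem 4.2].

**Lemma 2.2**

*i. If $M$ and $N$ are maximum matchings, then at least $u_A(N)-u_A(M)$ components of $M\oplus N$ are $A$-paths of $M$.*

*ii. If $M$ is $A$-stable, then no $A$-path of $M$ avoids $E^B$, and every short $A$-path ends with an edge of $M^B$.*

*iii. If a maximum matching is not $A$-stable, then a short $A$-path avoiding $E^B$ exists and can be found in polynomial time.*

**Proof.** In part i, the components are even cycles and even paths. Only $A$-paths increase $u_A$, each by one.

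Switching along an $A$-path that avoids $E^B$ increases $u_A$ and preserves $M^B$. In a short $A$-path, every edge except possibly the last has an end in $V^A$. This proves part ii.

For part iii, let $N$ be player $A$'s full reaction to $M^B$. It is a maximum matching with $u_A(N)>u_A(M)$. Apply part i and take a short initial segment. □

The next fact is from [6, Section 5]. We include a proof for completeness.

**Lemma 2.3** *Canonical matchings are SWE, and they all give the same utilities.*

**Proof.** A canonical matching is a full reaction for each player, hence an SWE. If two of them gave different utilities, a component of their difference would be an even path from $V^A$ to $V^B$. Such a path has an odd number of external edges. Switching along it would reduce the number of external edges in one of the two matchings. □

## 3 Commitment and social welfare equilibria

Suppose that $A$ announces her matching first and $B$ plays a best reaction. The possible outcomes are the $B$-stable matchings, which need be neither maximum nor equilibria. We show that none of them gives $A$ more than $U_A$. Section 3.1 restores efficiency, Section 3.2 restores equilibrium, and Section 3.3 derives the Pareto frontier.

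### 3.1 Improving along a single component

A small change in $A$'s matching may cause a large change in $B$'s reaction. Algorithm 3.1.1 finds an improvement for which the two changes together form a single path or cycle.

---

**Algorithm 3.1.1** Improvement along a single component

**Input:** a full reaction $M$ that is not canonical

1. $N\leftarrow$ a canonical matching.
2. $C\leftarrow$ a component of $M\oplus N$ maximizing $w(M\oplus C)$.
3. $N\leftarrow$ a full reaction to $(M\oplus C)^A$.
4. If $w(N)=w(M\oplus C)$, return $M\oplus C$. Otherwise, go to step 2.

---

**Lemma 3.1** *Algorithm 3.1.1 returns, in polynomial time, a full reaction $M'$ with $w(M')>w(M)$ and $u_A(M')\ge u_A(M)-1$. If $M$ is not maximum, then $|M'|=|M|+1$ and $u_A(M')\ge u_A(M)$.*

**Proof.** Call $w(M\oplus C)-w(M)$ the gain of $C$. The gains of the components of $M\oplus N$ sum to $w(N)-w(M)$. This is positive initially, and step 3 gives $w(N)\ge w(M\oplus C)$. By induction, every selected component has positive gain.

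An $M$-augmenting path has gain at least $3|V|/2$, and every other component has gain at most $|V|/2$. If $M$ is not maximum, the same induction therefore shows that $|N|>|M|$ throughout and that every selected component is augmenting.

Let $C$ and $C'$ be consecutive selections, and let $N$ be the matching computed between them. The edges of $E^A$ in $M\oplus N$ are exactly those of $C$, so $C'\cap E^A\subseteq C\cap E^A$. Suppose that equality holds. The other components then avoid $E^A$, and their gains are nonpositive because $M$ is a full reaction. Hence $w(M\oplus C')\ge w(N)$ and $(M\oplus C')^A=N^A$, so the algorithm stops with $C'$. It follows that there are at most $|V|+2$ iterations.

The output is a full reaction by step 4. Since $C$ has positive gain, $|M\oplus C|\ge|M|$. Thus switching along $C$ uncovers at most one node, and it uncovers none if $C$ is augmenting. □

### 3.2 The value of moving first

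A deviation by $A$ may release nodes that she had matched internally, and $B$ may react by using them. The next lemma shows that, along a short path, this reaction costs $A$ no more than she gained.

**Lemma 3.2** *Let $M$ be a $B$-stable maximum matching, and let $P$ be a short $A$-path of $M$ avoiding $E^B$. Every full reaction $N$ to $(M\oplus P)^A$ is a $B$-stable maximum matching with $w(N)>w(M)$ and $u_A(N)\ge u_A(M)$.*

**Proof.** By Lemma 2.1, $N$ is $B$-stable and $w(N)\ge w(M\oplus P)=w(M)+1$. In particular, $N$ is maximum.

Suppose that $u_A(N)<u_A(M)$. Then some component $Q$ of $M\oplus N$ is a $B$-path of $M$, starting at an $M$-unmatched node $b\in V^B$. Every edge of $Q\cap E^A$ belongs to $P$, since $M^A\oplus N^A=P\cap E^A$. As $M$ is $B$-stable, $Q$ must meet $P=(v_0,\dots,v_{2m})$.

Let $Q'$ be the segment of $Q$ from $b$ to its first node $v_i$ on $P$. The only $M$-unmatched node of $P$ is $v_0\in V^A$, so $b\ne v_i$. The segment $Q'$ has no edge of $P$, and hence avoids $E^A$. Every edge of $M$ meeting $P$ lies in $P$, so the last edge of $Q'$ belongs to $N\setminus M$. There are three cases.

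*Case 1: $i$ is even.* Following $Q'$ and then $P$ backwards to $v_0$ gives an $M$-augmenting path. This is impossible because $M$ is maximum.

*Case 2: $i$ is odd and $v_i\in V^A$.* Since $P$ is short, $v_{i-1}\in V^A$. Thus $v_{i-1}v_i\in(M\oplus P)^A=N^A$, and $N$ has two edges at $v_i$, a contradiction.

*Case 3: $i$ is odd and $v_i\in V^B$.* Since $P$ avoids $E^B$, we have $v_{i+1}\in V^A$. Then $Q'$ followed by $v_iv_{i+1}$ is a $B$-path of $M$ avoiding $E^A$. This contradicts the $B$-stability of $M$. □

**Theorem 3.3** *Given a $B$-stable matching $M$, one can compute in polynomial time an SWE $S$ with $u_A(S)\ge u_A(M)$ and $w(S)\ge w(M)$. Consequently,*
$$U_A=\max\{u_A(M): M\text{ is }B\text{-stable}\}.$$

**Proof.** Replace $M$ by a full reaction to $M^A$, using Lemma 2.1. While the current matching is not maximum, apply Lemma 3.1. Then, while it is not $A$-stable, apply Lemmas 2.2 and 3.2.

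Every step preserves $B$-stability and decreases neither $u_A$ nor $w$. The first loop increases the size, and the second increases the number of internal edges. Each therefore runs at most $|V|/2$ times, and the final matching is an SWE. The formula follows because every SWE is $B$-stable. □

### 3.3 The Pareto frontier

**Theorem 3.4** *The utility vectors of the SWE are exactly*
$$\{(t,\,2\nu-t): t\in\mathbb Z,\ 2\nu-U_B\le t\le U_A\}.$$
*Given two SWE and an integer $t$ between their utilities for $A$, an SWE with $u_A=t$ can be computed in polynomial time.*

**Proof.** It suffices to prove the second statement. Let $K$ be canonical. Exchanging the players and replacing $t$ by $2\nu-t$ if necessary, assume that $t\ge u_A(K)$. One of the given equilibria, say $S$, has $u_A(S)\ge t$.

If $u_A(S)>t$, then $S$ is a full reaction by Lemma 2.1 and is not canonical by Lemma 2.3. Lemma 3.1 followed by Theorem 3.3 gives an SWE $S'$ with
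$$w(S')>w(S),\qquad u_A(S')\ge u_A(S)-1\ge t.$$
Replace $S$ by $S'$ and repeat. The number of internal edges increases each time, so we reach $u_A(S)=t$ within $|V|/2$ rounds. □

It is shown in [6, Section 4.1] that every socially suboptimal NE is dominated by an SWE. The procedure given there is proved to be finite, without a polynomial bound.

**Corollary 3.5** *Given an NE $M$, an SWE giving each player at least her utility in $M$ can be computed in polynomial time.*

**Proof.** Theorem 3.3 gives SWE $S_1$ and $S_2$ with $u_A(S_1)\ge u_A(M)$ and $u_B(S_2)\ge u_B(M)$. If $u_A(S_2)\ge u_A(M)$, return $S_2$. Otherwise, apply Theorem 3.4 with $t=u_A(M)$, and note that $2\nu-t\ge u_B(M)$. □

## 4 Hiding pairs

We use the model of [2]. A *mechanism* $f$ assigns a possibly random matching to every instance. It is *efficient* if it always returns a maximum matching, and it is an *SWE rule* if it always returns an SWE.

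Player $A$ may hide a set $W\subseteq V^A$. The mechanism returns $M=f(G-W)$, and $A$ then matches her hidden and unmatched nodes among themselves. Her optimal value and her gain are
$$h_A(f,G)=\max_{W\subseteq V^A}\mathbb E\big[u_A(M)+2\nu(G[V^A\setminus V(M)])\big],$$
$$g_A(f,G)=h_A(f,G)-\mathbb E\,u_A(f(G))\ \ge 0.$$
Player $B$'s report is fixed here. If $B$ also hides nodes, the results apply to the graph without those nodes.

### 4.1 The exact value of hiding

**Theorem 4.1**

*i. If $f$ is efficient, then $h_A(f,G)\ge U_A$. One set $W$, depending only on $G$, guarantees this for all efficient $f$.*

*ii. If $f$ always returns a $B$-stable matching, then $h_A(f,G)\le U_A$.*

*In particular, every SWE rule has $h_A(f,G)=U_A$ and $h_B(f,G)=U_B$.*

**Proof.** (i) Let $S$ be an SWE with $u_A(S)=U_A$, and put $W=V(S^A)$. Then $S_0=S\setminus S^A$ is a maximum matching of $G-W$.

Suppose that a maximum matching $M$ of $G-W$ has $u_A(M)<u_A(S_0)$. By Lemma 2.2, $S_0$ has a short $B$-path in $G-W$. This is also a short $B$-path of $S$, so it ends with an edge of $S^A$. That is impossible, because the path avoids $W$. Hence the mechanism gives $A$ at least $u_A(S_0)$, and she adds $S^A$ to reach $U_A$.

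(ii) Let $M$ be $B$-stable in $G-W$, and let $M'$ be $M$ together with the internal edges that $A$ adds afterwards. Among the $B$-stable matchings $N$ of $G$ with $N^A=(M')^A$, choose one minimizing $|N\oplus M'|$. By Theorem 3.3, it suffices to show that $u_A(N)\ge u_A(M')$.

Suppose otherwise. Then some component $C$ of $N\oplus M'$ is a path with an end in $V^A$ that is covered by $M'$ but not by $N$. This path avoids $E^A$, so the choice of $N$ implies $u_B(N\oplus C)<u_B(N)$. Its other end is therefore an $M'$-unmatched node of $V^B$, and $C$ is a $B$-path of $M'$.

The edges of $C\cap M'$ are not in $E^A$, so they belong to $M$. They cover all nodes of $V^A$ on $C$, so $C$ avoids $W$. Thus $C$ is a $B$-path of $M$ in $G-W$ avoiding $E^A$, contrary to the $B$-stability of $M$. □

The width of the Pareto frontier therefore measures the unavoidable incentive to hide.

**Corollary 4.2**

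*i. Every efficient $f$ has $g_A(f,G)+g_B(f,G)\ge\Delta(G)$, with equality for every SWE rule.*

*ii. There is an efficient mechanism under which neither player gains at $G$ if and only if all SWE of $G$ give the same utilities.*

*iii. For every efficient $f$ there is an SWE rule $f'$, deterministic if $f$ is, such that $g_A(f',G)\le g_A(f,G)$ and $g_B(f',G)\le g_B(f,G)$ for all $G$.*

**Proof.** Parts i and ii follow from Theorem 4.1, since the truthful utilities sum to $2\nu$.

For part iii, let $t=\mathbb E\,u_A(f(G))$, and let $t'$ be the point of $[2\nu-U_B,U_A]$ nearest to $t$. By Theorem 3.4, we can let $f'(G)$ be an SWE with $u_A=t'$, or a lottery over two SWE with this mean if $t'$ is fractional. If $t'=t$, the inequalities follow from Theorem 4.1. If $t>U_A$, then $g_A(f',G)=0$ and
$$g_B(f',G)=U_B-(2\nu-U_A)\le U_B-(2\nu-t)\le g_B(f,G).$$
The remaining case is symmetric. □

### 4.2 The optimal incentive ratio

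The *incentive ratio* of $f$ is the least $\rho$ such that $h_A(f,G)\le\rho\,\mathbb E\,u_A(f(G))$ for all $G$, and likewise for $B$.

**Theorem 4.3** *Every SWE rule has incentive ratio at most $3/2$, and some SWE rule attains this value. Every rule that returns canonical matchings has incentive ratio exactly $4/3$. No deterministic efficient mechanism has incentive ratio below $4/3$.*

**Proof.** Let $M$ be an SWE, and let $S$ be an SWE with $u_A(S)=U_A$. At least $U_A-u_A(M)$ components of $M\oplus S$ are $A$-paths of $M$. We show that $M$ covers at least two nodes of $V^A$ on each of them, and at least three if $M$ is canonical. This gives $U_A\le\frac32u_A(M)$ and $U_A\le\frac43u_A(M)$, respectively, and Theorem 4.1 then yields the upper bounds.

Let $P=(v_0,\dots,v_{2m})$ be such a component. Read backwards, it is a $B$-path of $S$. Applying Lemma 2.2 to its short initial segment gives an index $j$ with
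$$v_{2j}v_{2j+1}\in S^A,\qquad v_{2j+2}\in V^B.$$
If $j=0$, then $(v_0,v_1,v_2)$ contradicts the $A$-stability of $M$. Hence $j\ge1$, and $M$ covers the two nodes $v_{2j},v_{2j+1}\in V^A$.

Now let $M$ be canonical. On $P$ it has at most as many external edges as $S$, and in fact fewer, because their total is odd. It has at least one, namely $v_{2j+1}v_{2j+2}$. Thus $S\cap P$ contains at least two external edges as well as an edge of $E^A$. So $P$ has at least four nodes of $V^A$, and $M$ covers all of them except $v_0$.

For the lower bounds we use the example of Roth, Sönmez and Ünver: the path $(1,\dots,7)$ with $V^A=\{1,4,5,6\}$ and $V^B=\{2,3,7\}$. Every maximum matching has utilities $(4,2)$ or $(3,3)$. Both $\{12,34,56\}$ and $\{23,45,67\}$ are SWE, because in each the only neighbor of the unmatched node is matched internally by the opponent. Hence $U_A=4$ and $U_B=3$.

By Theorem 4.1, an efficient mechanism that gives $(4,2)$ has ratio at least $3/2$, and one that gives $(3,3)$ has ratio at least $4/3$. The canonical matching is $\{23,45,67\}$, which gives $(3,3)$. □

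### 4.3 The complexity of hiding

**Theorem 4.4** *The following hold even for bipartite $G$.*

*i. Deciding whether $\Delta(G)>0$ is NP-complete. Equivalently, for every SWE rule, deciding whether some player gains by hiding is NP-complete.*

*ii. For some $\varepsilon>0$, approximating $U_A$ within a factor $1-\varepsilon$ is NP-hard.*

**Proof.** Two SWE with different utilities certify that $\Delta(G)>0$, and stability can be checked by computing full reactions. The equivalence in part i is Corollary 4.2.

Let $H$ be a connected graph with $n$ nodes, $m$ edges and vertex cover number $\tau$, and let $1\le r\le n-1$. Deciding whether $\tau<r$ is NP-hard [11]. We construct $G$ as follows.

- For each edge $e$ of $H$, create $a_e,c_e\in V^A$ and $b_e,y_e\in V^B$, with edges $a_ey_e$ and $y_eb_e$.
- For each node $v$ of $H$, create $v,v'\in V^B$, with the edge $vv'$.
- For each edge $e$ and each end $v$ of $e$, create $x_{ev}\in V^A$, adjacent to $c_e$, $b_e$ and $v$.
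- Create $t_1,\dots,t_r\in V^B$, each adjacent to all nodes $v'$.

The nodes $x_{ev}$, $y_e$ and $v'$ form one side of a bipartition, and $|V^A|=4m$. Label the ends of each edge $e$ as $p(e)$ and $q(e)$ in any way. The matching
$$M_p=\{c_ex_{e\,q(e)},\ b_ex_{e\,p(e)},\ a_ey_e: e\in E(H)\}\cup\{vv':v\in V(H)\}$$
covers that side, so it is maximum. It misses exactly $r$ nodes. Therefore a maximum matching that misses $d$ nodes of $V^B$ has $u_A=4m-r+d$.

Put $s=\min(\tau,r)$. We first show that $U_A\ge4m-s$. Choose every $p(e)$ in a minimum vertex cover $T$, and take a full reaction to $M_p^A$. It is maximum and $B$-stable. In it, the $r$ nodes $t_j$ and the $n-\tau$ nodes $v\notin T$ can only be matched to the $n$ primed nodes. Hence $d\ge r-s$, and Theorem 3.3 gives the inequality.

Conversely, let $S$ be an SWE. For each $e$, the matching $S^A$ covers at most one of the two nodes $x_{ev}$. Thus the nodes $v$ having a neighbor $x_{ev}\notin V(S^A)$ form a vertex cover of $H$. Keeping $S^A$ fixed, match $s$ of them to such neighbors, and match their primed copies to distinct nodes $t_j$. Add all remaining edges $vv'$ and all edges $b_ey_e$. This misses only $r-s$ nodes of $V^B$, so $B$-stability gives $d\le r-s$ for $S$. Hence $U_A=4m-s$.

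Next, we exhibit an SWE with $d=0$. Root a spanning tree of $H$ and choose $r$ non-root nodes. For each chosen $v$, let $e$ be the edge to its parent and set $p(e)=v$. In $M_p$, replace
$$vv',\ b_ex_{ev},\ a_ey_e\qquad\text{by}\qquad t_jv',\ vx_{ev},\ b_ey_e,$$
using distinct nodes $t_j$. The result is maximum and covers $V^B$. Its unmatched nodes are nodes $a_e$ whose only neighbor is matched internally by $B$, so it is an SWE. Thus $\Delta(G)=r-s$, which is positive exactly when $\tau<r$.

For part ii, take $r=n-1$, so that $U_A=4m-\tau$. If $H$ is cubic, then $m\le3\tau$, and a $(1-\varepsilon)$-approximation of $U_A$ gives a $(1+12\varepsilon)$-approximation of $\tau$. Approximating $\tau$ on cubic graphs within some constant factor greater than one is NP-hard [1], and connected components can be treated separately. □

In the pairwise Stackelberg problem of [12, Definition 1], player $A$ hides a set $W$ and matches $G[W]$ optimally. A follower then picks a maximum matching of $G-W$ that minimizes $u_A$. The question is whether $A$ can reach a given total.

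**Corollary 4.5** *The value of this problem is $U_A$, and the problem is NP-complete.*

**Proof.** Every matching can be augmented to a maximum one without uncovering nodes. The follower's matching therefore maximizes $u_B$ over all matchings of $G-W$, and is $B$-stable. Both parts of Theorem 4.1 apply, since the strategy in part i adds edges only inside $W$. Hardness follows from Theorem 4.4, and a given $W$ can be evaluated by weighted matching. □

Theorem 2 of [12] states that this problem is polynomially solvable. In view of the conflict, we also verify hardness without using any result on equilibria.

Delete the nodes $v'$ and $t_j$ from the construction. Every edge now has exactly one end among the $3m$ nodes $x_{ev},y_e$. Given $W$, let $z$ count the edges $e$ for which both nodes $x_{ev}$ are hidden. One node of each such pair stays unmatched, so at most $6m-2z$ nodes are matched overall.

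The nodes $v$ with a reported neighbor cover all but at most $z$ edges of $H$, so there are at least $\tau-z$ of them. The follower can match all of them together with all nodes $b_e,y_e$. Player $A$ therefore receives at most
$$(6m-2z)-(2m+\tau-z)\le4m-\tau.$$
She attains this by hiding all nodes $c_e$ and $x_{e\,q(e)}$, with every $p(e)$ in a minimum vertex cover. Indeed, $6m$ nodes are then matched, and at most $2m+\tau$ of them belong to $B$. So the value is exactly $4m-\tau$.

## 5 Randomized strategies

A player may also conceal which internal matching she will use, by randomizing. Unlike hiding pairs from an SWE rule, this can give her more than $U_A$.

**Theorem 5.1** *Let $(X,Y)$ be a random profile of strategies, possibly correlated, such that $\mathbb E\,\pi_B(X,Y)\ge\mathbb E\,\pi_B(X,Y')$ for every fixed strategy $Y'$. Then*
$$\mathbb E\,\pi_A(X,Y)\le\tfrac54\,U_A.$$

The hypothesis holds in every mixed, correlated or coarse correlated equilibrium. It also holds when $A$ commits to a lottery and $B$ plays a best reaction to that lottery.

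**Proof.** Fix a full reaction $N_X$ to each strategy $X$. For $v\in V^A$, put
$$p_v=\Pr[v\in V(X)],\qquad q_v=\Pr[v\in V(N_X^I)].$$
Then $p_v+q_v\le1$. Theorem 3.3 gives
$$\sum_v(p_v+q_v)=\mathbb E\,u_A(N_X)\le U_A.$$

We use the familiar device of reacting to an independent sample. Let $X'$ be an independent copy of $X$, and let $B$ play $N_{X'}^B$. Every edge of $N_{X'}^I$ that avoids $V(X)$ is available to the IA. Hence
$$\pi_B(X,N_{X'}^B)\ge u_B(N_{X'})-|V(X)\cap V(N_{X'}^I)|.$$
Taking expectations and using the hypothesis,
$$\mathbb E\,\pi_B(X,Y)\ge\mathbb E\,u_B(N_X)-\sum_vp_vq_v.$$

Since $N_X$ is a largest matching with $A$-part $X$, we have $\pi_A(X,Y)+\pi_B(X,Y)\le u_A(N_X)+u_B(N_X)$. Also, $p_vq_v\le(p_v+q_v)^2/4\le(p_v+q_v)/4$. Therefore
$$\mathbb E\,\pi_A(X,Y)\le\sum_v(p_v+q_v+p_vq_v)\le\tfrac54\,U_A.\qquad\square$$

The bound is attained by a mixed Nash equilibrium in which every outcome is a maximum matching.

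**Example 5.2** Let $V^A=\{a,x_1,x_2,z_1,z_2\}$ and $V^B=\{b,y,r_1,s_1,t_1,r_2,s_2,t_2\}$. With $i$ ranging over $\{1,2\}$, let
$$E^A=\{x_1z_2,\,x_2z_1\},\quad E^B=\{by,\,r_is_i,\,s_it_i\},\quad E^I=\{ay,\,bz_i,\,r_ix_i,\,t_iz_i\}.$$
Player $A$ chooses $X_1=\{x_1z_2\}$ or $X_2=\{x_2z_1\}$ with equal probability, and $B$ plays $Y=\{s_1t_1,s_2t_2\}$. Against $X_1$ the IA adds $r_2x_2$, $bz_1$ and $ay$, and the other case is symmetric. The utilities are always $(5,7)$, so $A$ cannot improve.

To improve, $B$ must obtain $8$ in at least one case, say against $X_1$. This forces the edges $r_1s_1$ and $s_2t_2$, then $t_1z_1$ and $r_2x_2$, and finally $by$. So $B$ must play $\{r_1s_1,s_2t_2,by\}$, which yields only $6$ against $X_2$. The average is again $7$, and the profile is a mixed Nash equilibrium.

A maximum matching misses one of the thirteen nodes. It cannot contain both edges of $E^A$, since deleting their ends leaves three odd components. Against each of $\emptyset$, $X_1$ and $X_2$, player $B$ can obtain $8$. Hence every SWE has utilities $(4,8)$, and the mixed equilibrium gives $A$ exactly $\frac54U_A$.

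In particular, the domination theorem of [6] does not extend to mixed equilibria, even if lotteries over SWE are allowed.

## 6 Conclusions

For two players and pairwise exchanges, three quantities coincide: a player's utility in her best SWE, her value as a first mover with favorable tie-breaking, and her value from hiding pairs under any SWE rule. The two players' values are the ends of a Pareto frontier without gaps. Its width is the least total incentive to hide that an efficient mechanism can leave. The refinement proposed in [6] also acquires a further justification, since it has the smallest incentive ratio among deterministic efficient mechanisms.

We have not determined the optimal incentive ratio of randomized efficient mechanisms. By Theorem 4.1, for SWE rules this is the problem of choosing a point on the frontier. It also remains open whether $U_A$ can be approximated in polynomial time within a constant better than the $3/4$ given by canonical matchings, and what survives with three or more players.
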